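\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PICS}{\mathrm{PICS}}
\newcommand{\best}{\langle 1\rangle}
\newcommand{\sel}{\widehat{\mathcal F}}
\begin{document}

\title{The Optimal Simulation Budget for Selecting\\ a Good Enough Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many simulation replications are needed to choose $m$ out of $k$ normal alternatives so that the best one is included with Bayesian probability $1-\delta$. For a common normal prior, we give a formula for the smallest budget over all dynamic sampling policies. It holds up to universal constants for every $k$, every $m\le k/2$, every $\delta\le 1/4$ and every noise level. For large subsets at high confidence we also find the exact leading constant. As $\delta\to0$, under any independent normal priors, the budget is $e^{-1}\sigma^2m\ln^2m\,(\rho/\delta)^{2/m}$ up to a factor that tends to one with $m$, where $\rho$ measures the prior density of $(m+1)$-way ties for first place. An explicit policy that accepts alternatives one at a time attains these budgets.
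\end{abstract}

\section{Introduction}

A simulation study is often asked for a shortlist rather than a single design. Given $k$ alternatives and $T$ replications, it must name $m$ alternatives, and it succeeds if the best is among them. Following Zhang, Chen, Jia and Peng \cite{zhang}, we call such a shortlist a good enough subset. The motive, which goes back to ordinal optimization \cite{ho}, is that a softer goal should cost less. In this note we find what it costs and how the replications should be spent.

The case $m=1$ is ranking and selection (R\&S). Its classical allocation rules optimize approximations or large deviations rates \cite{chen,glynn}, and its Bayesian form is a stochastic control problem \cite{peng}. The Bayes risk comes from near ties and decays only polynomially \cite{atsidakou,komiyama}. For a common normal prior, \cite{zhu} bounds the error probability by $\sqrt{k/T}$ up to logarithms. For fixed $k$, \cite{huang} proves a lower bound of order $T^{-1/2}$ whose coefficient is proportional to the prior density of two-way ties. Expected sample sizes are treated in \cite{russo}.

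Much less is known for $m>1$. Worst-case guarantees with an indifference zone or a tolerance are given in \cite{koenig,retention}. The closest work is \cite{zhang}, which poses the Bayesian subset problem as a stochastic control problem. It replaces the objective by a lower bound, optimizes a one-step approximation, and derives the consistency and limiting sampling ratios of the resulting policy. The value of the control problem is left undetermined, so there is no benchmark for that policy or for the saving that a larger subset brings.

Our arguments use several ideas from the bandit literature. The first stage of our policy is sequential halving \cite{karnin} with a schedule fitted to the prior. The last stage uses a harmonic schedule like that of successive rejects \cite{audibert}, but accepts the leader instead of rejecting the last alternative. Acceptances also appear in \cite{bubeck}, and rejection schedules for $m=1$ are optimized in \cite{khair}. For finding a good arm among infinitely many, \cite{grossman,gong} obtain an error exponent of order $T/\ln^2T$. From those papers we take the idea of a level that moves linearly in the logarithm of the sample size. Here it must be combined with a calculation of prior volume, and it produces a squared logarithm of the subset size.

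We solve the control problem of \cite{zhang} up to a constant factor in the budget when the alternatives share a normal prior of variance $\tau^2$ and a sampling variance $\sigma^2$. Let $T^*$ be the smallest budget that achieves error probability $\delta$, put $L=\ln(1/\delta)$, and define
\begin{equation}\label{UV}
U=\frac{kL}{\ln(2+k/L)},\qquad
V=m\ln\frac{ek}{m}\,\Gamma\,\delta^{-2/m},\qquad
\Gamma=\max_{x\ge0}\,\bigl(1+\ln m+\sqrt x\bigr)^2e^{-2xL/m^2}.
\end{equation}
Theorem \ref{main} shows that, up to universal constants and for all $m\le k/2$ and $\delta\le1/4$,
$$T^*\asymp k+\frac{\sigma^2}{\tau^2}\bigl(U+V\,\mathds 1\{L\ge m\}\bigr).$$
The term $U$ pays for screening out poor alternatives, and $V$ pays for near ties among more than $m$ leaders. Theorem \ref{sharp} shows that the exact coefficient of $V$ is $2/e$ when $m$, $k/m$ and $L/m$ are large. Theorem \ref{general} gives the leading constant for arbitrary independent normal priors. In particular, the budget is not determined by the power $\delta^{-2/m}$ alone. Over a wide range of $\delta$ it is governed by ties among roughly $m+m^2/(2L)$ alternatives, and even when only $m+1$ are tied, every policy pays a factor $\ln^2m$.

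Section \ref{sec2} states the problem. Section \ref{sec3} constructs the policy, and Section \ref{sec4} proves the lower bounds and the three theorems. Section \ref{sec5} gives examples, and Section \ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}

Alternative $a\in\{1,\dots,k\}$ has an unknown mean $\mu_a$. Given the means, all replications are independent, and those of $a$ are $N(\mu_a,\sigma^2)$ with $\sigma$ known. The means are independent, with normal prior densities $f_a$ and distribution functions $F_a$. The index of the largest mean is $\best$.

A policy with budget $T$ takes at most $T$ replications. It chooses each of them using the earlier ones and auxiliary randomization, and then returns a set $\sel$ of at most $m$ alternatives. Its probability of incorrect selection, averaged over the prior, is
$$\PICS=\Pr\{\best\notin\sel\}.$$
We write $T^*=T^*(k,m,\delta)$ for the smallest budget at which some policy has $\PICS\le\delta$. In \cite{zhang} the returned set consists of the $m$ largest posterior means. We let the policy choose the set, as in \cite{peng}, so our lower bounds cover both conventions. The following assumption is in force only where it is stated.

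\begin{assumption}\label{iid}
The means are i.i.d.\ $N(\mu_0,\tau^2)$, $1\le m\le k/2$, and $0<\delta\le1/4$.
\end{assumption}

Under Assumption \ref{iid} we put $s=\sigma^2/\tau^2$. In proofs we rescale so that $\mu_0=0$, $\tau=1$ and $\sigma^2=s$. The \emph{high-confidence regime} is any sequence of such problems in which $m$, $k/m$ and $L/m$ all tend to infinity.

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We abbreviate $\ell=\ln(ek/m)$, $\lambda=L/m$ and $\ln_+y=\max\{\ln y,0\}$. The quantity $\Gamma=\Gamma(L)$ in \eqref{UV} has three elementary properties.
\begin{enumerate}
\item[(a)] $\sqrt\Gamma$ lies between the maximum and the sum of $1+\ln m$ and $m/\sqrt{2eL}$.
\item[(b)] A maximizer $x^*$ satisfies $x^*\le m/(2\lambda)$, because the logarithmic derivative is less than $1/x-2L/m^2$.
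\item[(c)] $\Gamma(\theta L)\le\Gamma(L)/\theta$ for $0<\theta\le1$, by rescaling $x$.
\end{enumerate}
If $\lambda\ge1$ and $m\le k/2$, then $\Gamma\le Cm$, $U\ge km/\ell$ and $\ell^2\le Ck/m$. Hence
\begin{equation}\label{VU}
V\le Ce^{2\lambda}U\qquad(\lambda\ge1).
\end{equation}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $h=\phi/\bar\Phi$. We use the standard bounds $h(x)\le1+x_+$ for all $x$, and $h(x)\ge(1+x)/3$ and $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

The prior weight of $n$-way near ties for first place is measured by
$$\overline\rho_n(D)=\sum_{|A|=n}\int\prod_{a\in A}\max_{[u-D,u]}f_a\prod_{a\notin A}F_a(u)\,du,\qquad
\underline\rho_n(D)=\sum_{|A|=n}\int\prod_{a\in A}\min_{[u-D,u]}f_a\prod_{a\notin A}F_a(u-D)\,du.$$
By dominated convergence, both tend to $\rho_n=\overline\rho_n(0)$ as $D\to0$.

\begin{prop}\label{prior}
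Let Assumption \ref{iid} hold, with the above rescaling.

(i) If $m<n\le k$ and $D\le1/(10\sqrt\ell)$, then $\overline\rho_n(D)\le2\Lambda^{n-1}$, where $\Lambda=(1+\sqrt{2\ell})e^{D\sqrt{2\ell}}$.

(ii) If $m<n\le2m$, $\Delta\le1/2$ and $\bar\Phi(z)=p=\min\{n/k,1/2\}$, then
$$\underline\rho_n(\Delta)\ge\frac{P_n}{9n}\,h(z)^{n-1}e^{-n\Delta(z+1)},\qquad P_n=\binom knp^n(1-p)^{k-n}.$$
Moreover $P_n\ge4^{-n}$, and $P_n\ge(8n)^{-1/2}$ if $n\le k/2$.
\end{prop}

\begin{IEEEproof}
(i) The $n$-th largest mean $Y$ has density $n\binom kn\bar\Phi^{n-1}\Phi^{k-n}\phi$, and $\max_{[u-D,u]}\phi\le\phi(u)e^{Du_+}$. Therefore
$$\overline\rho_n(D)\le n^{-1}\E\bigl[h(Y)^{n-1}e^{nDY_+}\bigr].$$
For $y\ge0$ we have $\Pr\{Y>y\}\le\binom kn\bar\Phi(y)^n\le e^{n(\ell-y^2/2)}$. With $y_0=\sqrt{2\ell}$ and $X=(Y-y_0)_+$, this gives $\Pr\{X>x\}\le e^{-ny_0x}$. Since $D+1/(1+y_0)\le y_0/2$,
$$\overline\rho_n(D)\le n^{-1}(1+y_0)^{n-1}e^{nDy_0}\,\E e^{ny_0X/2}\le2n^{-1}e^{Dy_0}\Lambda^{n-1}\le2\Lambda^{n-1}.$$

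(ii) Restrict the integral to $z\le u-\Delta\le z+w$, where $w=1/(n(z+1))\le1/2$. There $\Phi(u-\Delta)\ge1-p$ and $\min_{[u-\Delta,u]}\phi\ge p\,h(z)e^{-(w+\Delta)(z+1)}$. The bound follows from $wh(z)\ge1/(3n)$ and $3e<9$. If $n\le k/2$, the standard Stirling bound for binomial coefficients gives $P_n\ge(8n)^{-1/2}\ge4^{-n}$. Otherwise $P_n\ge2^{-k}\ge4^{-n}$.
\end{IEEEproof}

By the normal tail asymptotics, the level $z$ in (ii) satisfies $h(z)\asymp z+1\asymp\sqrt\ell$, and $h(z)^2/\ell\to2$ as $k/m\to\infty$.

\section{Dynamic Allocation Policy}\label{sec3}

It is convenient to measure effort in precision. Attach to $a$ the process $Y_a(b)=\mu_ab+W_a(b)$, where the $W_a$ are independent standard Brownian motions. Its increments over intervals of length $\sigma^{-2}$, multiplied by $\sigma^2$, are the replications of $a$. The path between grid points is a Brownian bridge whose law does not involve $\mu_a$, so a policy can generate it.

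A \emph{fresh estimate of precision $b$} is the increment of $Y_a$ over the next unused interval of length $b$, divided by $b$. It is $N(\mu_a,1/b)$. Rounding occurs only once for each alternative, so total precision $B$ costs at most $k+\sigma^2B$ replications.

The policy has two parameters, $D$ and $B$, and three stages.

\textit{Stage 1 (halving).} Put $L'=\lceil L\rceil+4$ and $N_j=2^{j+5}L'$. If $k\le N_0$, do nothing. Otherwise let $J$ be the least index with $N_J\ge k$, and define $z_j$ by $\bar\Phi(z_j)=2^jL'/k$ for $0\le j\le J$. For $j=J,\dots,1$, take fresh estimates of precision $8(L'+J-j)/(z_0-z_j)^2$ for all survivors, and keep the $N_{j-1}$ largest.

\textit{Stage 2 (finding the leaders).} Let $N$ be the number of survivors. Take fresh estimates of precision $32D^{-2}\ln(8N/\delta)$. Let $A$ consist of the survivors whose estimates are within $D/2$ of the largest. If $|A|\le m$, return $A$.

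\textit{Stage 3 (successive acceptance).} Write $|A|=m+r$ and set
\begin{equation}\label{schedule}
S=\sqrt{r+1}+\sum_{i=1}^{m-1}\frac1i,\qquad b_i=\frac{B}{S(\sqrt{r+1}+i-1)}.
\end{equation}
Start fresh estimates. In rounds $i=m,m-1,\dots,1$, extend the estimate of every unaccepted member of $A$ to cumulative precision $b_i$, and accept the member with the largest estimate. Return the $m$ accepted alternatives.

Stage 3 uses precision $(r+1)b_1+\sum_{i=2}^mb_i\le(B/S)\bigl(\sqrt{r+1}+\sum_{i<m}1/i\bigr)=B$.

\begin{prop}\label{halving}
Under Assumption \ref{iid}, Stage 1 uses precision at most $CU$, leaves at most $32L'$ alternatives, and loses $\best$ with probability at most $\delta/4$.
\end{prop}

\begin{IEEEproof}
Assume $k>N_0$. All $z_j$ are positive because $2^JL'/k<1/16$. The largest mean is below $z_0$ with probability at most $e^{-L'}$. The number of means above $z_j$ is binomial with mean $2^jL'$. It exceeds $8\cdot2^jL'=N_j/4$ with probability at most $e^{-2^jL'}$, and these bounds sum over $j\ge1$ to at most $e^{-L'}$.

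Suppose none of these events occurs, and put $g_j=z_0-z_j$. If $\best$ is lost in round $j$, then either its estimation error is below $-g_j/2$, or at least $N_j/4$ of the at most $N_j$ survivors have errors of at least $g_j/2$. By the normal tail bound and Markov's inequality, this has probability at most $5e^{-(L'+J-j)}$. The total failure probability is at most $10e^{-L'}\le\delta/4$.

For the cost, note that $j\ln2=\int_{z_j}^{z_0}h\le g_j(1+z_0)$ and $z_0^2\le2\ln(k/L')\le CJ$. Hence $g_j^2\ge cj^2/J$. Using $N_j\le2^{j-J+1}k$ and $J/j\le1+J-j$, the total precision is at most
$$\frac{CkL'}{J}\sum_{j=1}^J2^{j-J}(1+J-j)^3\le\frac{CkL'}J.$$
Finally, $L'\le CL$ and $J\ge c\ln(2+k/L)$.
\end{IEEEproof}

The next proposition bounds the volume of mean vectors that can push a given alternative out of the subset. It rests on the observation that removing the largest of several estimates cannot raise their average.

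\begin{prop}\label{accept}
There is a sequence $\alpha_m\to1$, depending only on $m$, with the following property. Let $|A|=m+r$, $K\subset A$, $|K|=m$ and $j\in A\setminus K$. For all values of the means outside $K$,
$$\int_{(-\infty,\mu_j]^K}\Pr\nolimits_\mu\{\text{Stage 3 on $A$ returns }K\}\,d\mu_K\le I_r:=\left(\frac{\alpha_m\,m\,(1+\ln m+\sqrt{r-1})^2}{eB}\right)^{m/2}.$$
\end{prop}

\begin{IEEEproof}
Translate so that $\mu_j=0$, and put $v=S^2/B$. Write the estimate of precision $b_i$ as $\widehat\mu_a^{(i)}=\mu_a+\xi_a^{(i)}$, whether or not the policy observes it. By time inversion, $\xi_a^{(i)}$ is a standard Brownian motion evaluated at time $1/b_i$. Hence the differences $\xi_a^{(i)}-\xi_a^{(i+1)}$ are i.i.d.\ $N(0,S/B)$. Also, the variables $\xi_a^*=\max_i|\xi_a^{(i)}|$ are independent, with $\Pr\{\xi_a^*\ge x\}\le2e^{-b_mx^2/2}$.

For fixed noise, substitute $y_a=\mu_a+\xi_a^{(m)}$, $a\in K$. By Tonelli's theorem, the integral equals $\int_{\mathbb R^K}\Pr\{E_y\}\,dy$. Here $E_y$ is the event that the means $\mu_a=y_a-\xi_a^{(m)}$ are all nonpositive and that Stage 3 returns $K$.

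Fix $y$. The estimates of the members of $K$ are now independent random walks started at $\widehat\mu_a^{(m)}=y_a$. Set $K_m=K$, and obtain $K_{i-1}$ from $K_i$ by deleting the member with the largest $\widehat\mu_a^{(i)}$. On $E_y$, this is the alternative accepted in round $i$. Define
$$M_i=\frac1i\sum_{a\in K_i}\widehat\mu_a^{(i)},\qquad
\zeta_i=\frac1i\sum_{a\in K_i}\bigl(\widehat\mu_a^{(i)}-\widehat\mu_a^{(i+1)}\bigr)\quad(1\le i<m),\qquad\zeta_0=-\xi_j^{(1)}.$$
The set $K_i$ is determined before the steps in $\zeta_i$ are taken. Therefore $\zeta_{m-1},\dots,\zeta_0$ are independent centered normal variables. Their variances are $S/(iB)$ for $i\ge1$ and $S\sqrt{r+1}/B$ for $i=0$, and these sum to $v$. By Doob's inequality, $Z=\max_{0\le i\le m}\sum_{i'<i}\zeta_{i'}$ satisfies $\Pr\{Z\ge x\}\le e^{-x^2/(2v)}$ for $x\ge0$.

Deleting a maximum cannot raise an average, so $M_i\le M_{i+1}+\zeta_i$. On $E_y$ the last accepted alternative beats $j$, so $M_1\ge-\zeta_0$. It follows that $M_i\ge-Z$ for all $i$. Every $a\in K$ thus has an estimate of at least $-Z$ when it is accepted. Together with $\mu_a\le0$, this shows that on $E_y$,
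$$\operatorname{dist}(y_a,[-Z,0])\le2\xi_a^*\qquad\text{for all }a\in K.$$

Fix $\eta\in(0,1)$, put $w=\eta\sqrt{mv}$, and split according to $pw\le Z<(p+1)w$, $p=0,1,\dots$. Since $\Pr\{G\cap G'\}\le\Pr\{G\}^{1-\eta}\Pr\{G'\}^\eta$ for any two events,
$$\Pr\{E_y\}\le\sum_{p\ge0}e^{-(1-\eta)m(p\eta)^2/2}\prod_{a\in K}\Pr\bigl\{2\xi_a^*\ge\operatorname{dist}(y_a,[-(p+1)w,0])\bigr\}^\eta.$$
Each factor in the product integrates over $y_a$ to at most
$$(p+1)w+4\int_0^\infty e^{-\eta b_mx^2/8}dx\le(p+1)w+11(\eta b_m)^{-1/2}.$$
By \eqref{schedule}, $1/(mvb_m)\le1/m+1/S\le2/(1+\ln m)$. Consequently
$$\int\Pr\{E_y\}\,dy\le(mv)^{m/2}\sum_{p\ge0}\psi(p\eta)^m,\qquad
\psi(x)=(x+d)e^{-(1-\eta)x^2/2},\quad d=\eta+11\sqrt{\frac{2}{\eta(1+\ln m)}}.$$
We have $\sup\psi\le d+(e(1-\eta))^{-1/2}$, and $\sum_p\psi(p\eta)$ is bounded in terms of $\eta$ alone. Letting $m\to\infty$ and then $\eta\to0$, the upper limit of $(\sum_p\psi(p\eta)^m)^{2/m}$ is therefore at most $1/e$. This expression involves neither $r$ nor $B$. The proof is completed by the bound
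$$S\le\bigl(1+\sqrt2/(1+\ln m)\bigr)\bigl(1+\ln m+\sqrt{r-1}\bigr).$$
\end{IEEEproof}

\begin{prop}\label{error}
For any independent normal priors, suppose that Stage 1 is omitted or loses $\best$ with probability at most $\delta/4$. Then $\PICS\le\delta/2+\Pi$, where
$$\Pi=\sum_{r=1}^{k-m}r\binom{m+r}{m}\,\overline\rho_{m+r}(D)\,D^{r-1}I_r.$$
\end{prop}

\begin{IEEEproof}
All estimation errors in Stage 2 are at most $D/4$ in absolute value, except with probability $\delta/4$. Outside an event of probability $\delta/2$, the set $A$ therefore contains $\best$, and all its means are within $D$ of the best.

Given the means, the noise in Stage 3 is independent of $A$. So the remaining error probability is at most a sum over fixed triples $(A,K,j)$ as in Proposition \ref{accept}. The summand is the probability that $j$ is best, that the means in $A$ lie in $[\mu_j-D,\mu_j]$, and that Stage 3 on $A$ returns $K$.

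Put $u=\mu_j$ and bound each density in $A$ by its maximum on $[u-D,u]$. Integration over the means in $K$ gives at most $I_r$. The other $r-1$ means in $A\setminus\{j\}$ give $D^{r-1}$, and those outside $A$ give $\prod_{a\notin A}F_a(u)$. Each $A$ has $r\binom{m+r}m$ pairs $(K,j)$.
\end{IEEEproof}

\begin{prop}\label{upper}
Under Assumption \ref{iid}, $D$ and $B$ can be chosen so that the policy has $\PICS\le\delta$ and budget at most $k+Cs(U+V)$. In the high-confidence regime, the budget can be made at most $k+CsU+(2/e+o(1))sV$.
\end{prop}

\begin{IEEEproof}
Fix $\eta\in(0,1/2]$ and take $D=\eta e^{-(1-\eta)\lambda}/(10\sqrt\ell)$. In Proposition \ref{prior}(i) we then have $\Lambda\le(1+\sqrt{2\ell})e^\eta$ and $\Lambda D\le\eta e^{-(1-\eta)\lambda}$. Property (c) gives
$$(1+\ln m+\sqrt{r-1})^m\le\Bigl(\frac{\Gamma}{1-\eta}\Bigr)^{m/2}e^{(1-\eta)\lambda(r-1)}.$$
Hence
$$\Pi\le2\Bigl(\frac{\alpha_m\Lambda^2m\Gamma}{(1-\eta)eB}\Bigr)^{m/2}\sum_{r\ge1}r\binom{m+r}m\eta^{r-1}
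=\frac{2(m+1)}{(1-\eta)^{m+2}}\Bigl(\frac{\alpha_m\Lambda^2m\Gamma}{(1-\eta)eB}\Bigr)^{m/2}.$$
The right side equals $\delta/2$ when
$$B=\frac{(4m+4)^{2/m}}{(1-\eta)^{3+4/m}}\cdot\frac{\alpha_m\Lambda^2}{e\ell}\,V.$$
With this choice, Propositions \ref{halving} and \ref{error} give $\PICS\le\delta$.

Stage 1 uses precision at most $CU$. Stage 2 uses at most $CL^2/D^2\le C\eta^{-2}\lambda^3e^{-2\eta\lambda}V$, because $\Gamma\ge m^2/(2eL)$. Taking $\eta=1/2$ proves the first claim. In the high-confidence regime with $\eta$ fixed, Stage 2 uses $o(V)$ and $\limsup B/V\le(2/e)e^{2\eta}(1-\eta)^{-3}$. Letting $\eta\to0$ slowly proves the second claim.
\end{IEEEproof}

\section{Optimal Simulation Budget}\label{sec4}

We now bound the performance of every policy, beginning with the cost of screening.

\begin{prop}\label{screen}
Under Assumption \ref{iid}, $T^*\ge k/4$ and $T^*\ge csU$.
\end{prop}

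\begin{IEEEproof}
Consider a policy with integer budget $T$ and $\PICS\le\delta$.

For the first bound, suppose $T<k$. By giving the policy extra observations, we may assume that it sees exactly $T$ distinct alternatives. Assign i.i.d.\ means to the alternatives in the order in which they are first seen, and then to the unseen ones. With probability $(k-T)/k$ the best is unseen. Given this event and the history, it is uniform among the $k-T$ unseen alternatives. Thus $1/4\ge\PICS\ge(k-T-m)/k$, and $T\ge k/4$.

For the second bound, choose $z$ so that $G=\{|\mu_a|\le z\text{ for all }a\}$ has probability $\delta^{1/4}$. Then
$$e^{-z^2/2}\ge2\bar\Phi(z)=1-e^{-L/(4k)}\ge\frac{L}{L+4k},$$
so $z^2\le4\ln(2+k/L)$. Draw $u$ from the law of the largest mean given $G$, and then draw $x_1,\dots,x_k$ independently from the prior restricted to $[-z,u]$. Let $Q$ be the law of the experiment with means $x$, and let $Q_j$ be its law when $x_j$ is replaced by $u$. Under $Q_j$, the history has its true law given $G$ and $\best=j$.

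The chain rule for relative entropy gives $\mathrm{KL}(Q\|Q_j)\le2z^2\E_Q[t_j]/s$, where $t_j$ counts the replications of $j$ (compare \cite{kaufmann}). The average over $j$ of $Q\{j\notin\sel\}$ is at least $1/2$. The average of $Q_j\{j\notin\sel\}$ is $\Pr\{\best\notin\sel\mid G\}\le\delta^{3/4}<1/2$. Data processing and convexity now give
$$\frac{2z^2T}{sk}\ge\frac12\ln\frac1{4\delta^{3/4}(1-\delta^{3/4})}\ge cL,$$
which is the second bound.
\end{IEEEproof}

The next proposition is the converse of Proposition \ref{accept}. We run the policy in an auxiliary experiment where each alternative drifts toward the best as it is sampled, and we choose the means only after the history is complete. Few alternatives can be sampled heavily, so this choice preserves almost all of the prior volume on the exponential scale.

\begin{prop}\label{tie}
Consider any independent normal priors. Let $r\ge1$, $n=m+r\le k$ and $\varepsilon\in(0,1]$, and put
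$$\underline S=\sqrt r+\ln_+(\varepsilon^3n/r),\qquad\Delta=\underline S\sqrt{n\sigma^2/T}.$$
Every policy with budget $T$ satisfies
$$\PICS\ge\underline\rho_n(\Delta)\,\Delta^{n-1}\exp\bigl(-n/2-3\varepsilon n-\underline S\sqrt n\bigr).$$
\end{prop}

\begin{IEEEproof}
Fix a set $A$ of size $n$, a level $u$, and means below $u-\Delta$ outside $A$. Define
$$R=\sum_{j\in A}\int_{[u-\Delta,u]^{A\setminus\{j\}}}\Pr\nolimits_\mu\{j\notin\sel\}\Big|_{\mu_j=u}\,d\mu_{A\setminus\{j\}}.$$
Different pairs $(A,j)$ describe essentially disjoint sets of mean vectors, since $j$ is the best alternative and $A$ is the set within $\Delta$ of it. By the definition of $\underline\rho_n$, it suffices to prove that $R\ge\Delta^{n-1}\exp(-n/2-3\varepsilon n-\underline S\sqrt n)$.

Let $\omega$ denote a complete history, including the randomization. It determines the number $t_a$ of replications of each $a\in A$. It also determines a set $O\subset A\setminus\sel$ of exactly $r$ alternatives and a least sampled member $j$ of $O$, with choices resolved by label. Below, sums over $a$ range over $A$.

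Put $J=\ln_+(\varepsilon^3n/r)$, $\bar t=\varepsilon T/r$ and $\underline t=e^{-J}\bar t$. Define
$$\nu(t)=\min\{J,\ln_+(t/\underline t)\},\qquad\gamma(t)=1-\frac{\nu(t)}{\underline S},\qquad\beta(t)=t\gamma(t)-(t-1)\gamma(t-1),$$
with $\nu(0)=0$. Then $0<\gamma\le1$, and $\gamma(t)$ is the average of $\beta(1),\dots,\beta(t)$. Both $\nu(t)$ and $\nu(t)^2$ are at most $t/\underline t$. If $J>0$ then $T/\underline t=\varepsilon^2n$, and if $J=0$ then $\nu\equiv0$. In both cases,
\begin{equation}\label{few}
\sum_a\nu(t_a)\le\varepsilon^2n,\qquad\sum_a\nu(t_a)^2\le\varepsilon^2n.
\end{equation}

Define an auxiliary law $Q$ as follows. Draw $x$ uniformly from $[0,\Delta]^A$. Let the $t$-th replication of $a\in A$ be $u-x_a\beta(t)+\xi_{a,t}$, with i.i.d.\ $N(0,\sigma^2)$ noise $\xi_{a,t}$. The other alternatives are unchanged. Let $q(\omega\mid x)$ be the density of the history given $x$, and let $p(\omega\mid\mu)$ be its density under constant means $\mu$.

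Set $g_a=\gamma(t_a)$ for $a\ne j$, and $g_j=0$. In $R$, integrate over $\omega$ last and keep only the term $j=j(\omega)$. For fixed $\omega$ the $g_a$ are constants, so we may substitute $\mu_a=u-x_ag_a$ and restrict each $x_a$ to $[0,\Delta]$. The variable $x_j$ does not occur, so we may also average over it. This yields
\begin{equation}\label{change}
R\ge\Delta^{n-1}\,\E_Q\Bigl[\frac{p(\omega\mid\mu)}{q(\omega\mid x)}\prod_{a\ne j}g_a\Bigr]
\ge\Delta^{n-1}\exp\bigl(\E_Q[H_1-H_2-H_3]\bigr),
\end{equation}
where the second step is Jensen's inequality and
$$H_1=\frac1{\sigma^2}\sum_ax_a\sum_{t\le t_a}(\beta(t)-g_a)\xi_{a,t},\qquad
H_2=\frac1{2\sigma^2}\sum_ax_a^2\sum_{t\le t_a}(\beta(t)-g_a)^2,\qquad
H_3=\sum_{a\ne j}\ln\frac1{g_a}.$$
We bound the three terms in turn.

In $H_1$, write $\beta(t)-g_a=(\beta(t)-1)+(1-g_a)$. The first part has mean zero, because the decision to draw $\xi_{a,t}$ precedes its observation. For the second part, put $\Xi_a=\sum_{t\le t_a}\xi_{a,t}$. For the same reason, $\E_Q\sum_a\Xi_a^2=\sigma^2\E_Q\sum_at_a\le\sigma^2T$. By \eqref{few}, $\sum_a(1-g_a)^2\le1+\varepsilon^2n/\underline S^2$. The Cauchy--Schwarz inequality gives
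$$\E_QH_1\ge-\frac{\Delta\sqrt T}{\sigma}\sqrt{1+\varepsilon^2n/\underline S^2}\ge-\underline S\sqrt n-\varepsilon n.$$

For $H_2$, the updating formula for a sample variance gives
$$\sum_{t\le t_a}(\beta(t)-\gamma(t_a))^2=\sum_{t=2}^{t_a}t(t-1)\bigl(\gamma(t)-\gamma(t-1)\bigr)^2\le\frac{\min\{t_a,\bar t\}}{\underline S^2}.$$
Here we used $\ln\frac t{t-1}\le(t(t-1))^{-1/2}$ and the fact that $\gamma$ is constant beyond $\bar t$. Alternative $j$ contributes the additional term $t_j\gamma(t_j)^2$, so
$$H_2\le\frac n{2T}\Bigl[\sum_a\min\{t_a,\bar t\}+\underline S^2t_j\gamma(t_j)^2\Bigr].$$
If $t_j\le\bar t$, the last term in the bracket is at most $rt_j(1+\ln(\bar t/t_j))^2\le2r\bar t$, so the bracket is at most $T+2r\bar t$. If $t_j>\bar t$, that term equals $rt_j\le\sum_{a\in O}t_a$, while the sum is at most $r\bar t+\sum_{a\notin O}t_a$. The bracket is then at most $T+r\bar t$. In both cases $H_2\le n/2+\varepsilon n$.

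Finally, $\underline S-\nu\ge1$ implies $1/\gamma\le1+\nu$, so $H_3\le\varepsilon^2n$ by \eqref{few}. Substituting the three bounds into \eqref{change} proves the proposition.
\end{IEEEproof}

\begin{thm}\label{main}
Under Assumption \ref{iid}, with universal constants,
$$T^*(k,m,\delta)\asymp k+\frac{\sigma^2}{\tau^2}\left[\frac{kL}{\ln(2+k/L)}+\mathds 1\{L\ge m\}\,m\ln\frac{ek}m\Bigl((1+\ln m)^2+\frac{m^2}L\Bigr)\delta^{-2/m}\right].$$
\end{thm}

\begin{IEEEproof}
By property (a), the claim is $T^*\asymp k+s(U+V\mathds 1\{L\ge m\})$. If $L\ge m$, the upper bound is Proposition \ref{upper}. If $L<m$, run the policy with subset size $\lfloor L\rfloor\ge1$. By \eqref{VU}, its budget is at most $k+CsU$.

In view of Proposition \ref{screen}, it remains to show that $T^*\ge csV$ when $\lambda\ge1$. Consider any policy with budget $T=\theta sV$, where $\theta>0$. Take $r=1+\lfloor x^*\rfloor$ and $n=m+r$ in Proposition \ref{tie}. By (b), $x^*\le m/2$, so $n\le2m\le k$. Put $\chi=\underline S/(1+\ln m+\sqrt{x^*})$, which is at most $2$. The definition of $V$ gives
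\begin{equation}\label{width}
\ell\Delta^2=\frac{n\chi^2}{\theta m}\,e^{-2\lambda(1-x^*/m)}\le\frac{8e^{-\lambda}}\theta.
\end{equation}
Also $(n-1)\lambda(1-x^*/m)\le(m+x^*)\lambda(1-x^*/m)\le L$. If $\Delta\le1/2$, Propositions \ref{prior}(ii) and \ref{tie} therefore give
\begin{equation}\label{master}
\frac{\PICS}\delta\ge\frac{P_n}{9n}\Bigl(\frac{h(z)^2\chi^2}{\theta\ell}\Bigr)^{(n-1)/2}\exp\Bigl(-\frac n2-3\varepsilon n-\underline S\sqrt n-n\Delta(z+1)\Bigr).
\end{equation}

Choose $\varepsilon=1$. Since $\ln r\le(2/e)\sqrt r$, we have $\underline S\ge(1-2/e)\sqrt r+\ln m$, and so $\chi\ge c$. Moreover $\underline S\le2\sqrt n$, $P_n\ge4^{-n}$ and $h(z)\asymp z+1\asymp\sqrt\ell$. Whenever $\ell\Delta^2\le1/4$, the right side of \eqref{master} is thus at least $(c_0/\theta)^{(n-1)/2}$ for a universal $c_0>0$.

Fix $\theta=c_0/2$. By \eqref{width}, $\ell\Delta^2\le1/4$ once $\lambda$ exceeds a universal constant $C_1$. Then $\PICS>\delta$, so $T^*\ge\theta sV$. For $1\le\lambda\le C_1$, the bound follows from \eqref{VU} and Proposition \ref{screen}.
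\end{IEEEproof}

\begin{thm}\label{sharp}
In the high-confidence regime,
$$\Bigl(\frac2e-o(1)\Bigr)sV\le T^*\le\Bigl(\frac2e+o(1)\Bigr)sV+k+CsU.$$
In particular, if $k+sU=o(sV)$, then
$$T^*\sim\frac{2\sigma^2}{e\tau^2}\,m\ln\frac km\;\delta^{-2/m}\,\max_{x\ge0}\bigl(1+\ln m+\sqrt x\bigr)^2e^{-2xL/m^2},$$
and the policy of Section \ref{sec3} attains this budget. The condition holds whenever $\sigma\ge\tau$ and $\delta\le k^{-m/2}$.
\end{thm}

\begin{IEEEproof}
The upper bound is Proposition \ref{upper}. For the lower bound, fix $\theta<2/e$ and $\varepsilon\in(0,1]$ in \eqref{master}. By (b), $r=o(m)$, so $\underline S\sqrt n=o(n)$. By \eqref{width}, $\Delta(z+1)\to0$. Eventually $P_n\ge(8n)^{-1/2}$, and $h(z)^2/\ell\to2$. Furthermore,
$$\underline S\ge\sqrt r+\ln m-\ln r-3\ln(1/\varepsilon),$$
and $\ln r=o(\sqrt r+\ln m)$ uniformly in $r$ as $m\to\infty$. Since $r\ge x^*$, it follows that $\liminf\chi\ge1$. Hence, uniformly over policies with budget $\theta sV$,
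$$\liminf\frac1n\ln\frac{\PICS}\delta\ge\frac12\ln\frac2{e\theta}-3\varepsilon.$$
The right side is positive for small $\varepsilon$, so eventually $T^*\ge\theta sV$.

If $\delta\le k^{-m/2}$, then $\lambda\ge\frac12\ln k$. This gives $k/V\le1/m$ and
$$\frac UV\le\frac{Ck\lambda e^{-2\lambda}}{\ell\Gamma}\le\frac{C\ln k}{\ell\ln^2m}\le\frac{C(\ell+\ln m)}{\ell\ln^2m}\to0,$$
which proves the last statement.
\end{IEEEproof}

The factor $m\ln^2m/e$ does not depend on the alternatives having the same prior.

\begin{thm}\label{general}
There are constants $c_m\ge1$, depending only on $m$ and tending to $1$, with the following property. For all $1\le m<k$, all independent normal priors and all sufficiently small $\delta$,
$$c_m^{-1}\le\frac{T^*(k,m,\delta)}{e^{-1}\sigma^2\,m(1+\ln m)^2\,(\rho/\delta)^{2/m}}\le c_m,\qquad
\rho=\sum_{|A|=m+1}\int\prod_{a\in A}f_a(u)\prod_{a\notin A}F_a(u)\,du.$$
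\end{thm}

\begin{IEEEproof}
For the upper bound, omit Stage 1 and take $B=\theta\delta^{-2/m}$ and $D=B^{-1/4}$. As $\delta\to0$, Stage 2 uses precision $O(L\sqrt B)=o(B)$. The terms of $\Pi$ with $r\ge2$ carry a factor $D\to0$, so
$$\frac\Pi\delta\to(m+1)\rho\Bigl(\frac{\alpha_mm(1+\ln m)^2}{e\theta}\Bigr)^{m/2}.$$
By Proposition \ref{error}, any $\theta$ that makes this limit less than $1/2$ suffices. The upper limit of the ratio in the theorem is therefore at most $(2m+2)^{2/m}\alpha_m$, which tends to $1$.

For the lower bound, apply Proposition \ref{tie} with $r=1$, $n=m+1$ and $T=\sigma^2\theta\delta^{-2/m}$. Then $\Delta\to0$ and $\underline\rho_n(\Delta)\to\rho$. The lower limit of the ratio is thus at least
$$\frac{e\,n\,(1+\ln_+(\varepsilon^3n))^2}{m(1+\ln m)^2}\exp\Bigl(-\frac{n+6\varepsilon n+2\underline S\sqrt n}m\Bigr).$$
This is positive, depends only on $m$ and $\varepsilon$, and tends to $e^{-6\varepsilon}$ as $m\to\infty$. Letting $\varepsilon$ decrease slowly with $m$ completes the proof.
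\end{IEEEproof}

\begin{remark}
The limiting ratios in \cite{zhang} compare one selected alternative with all the excluded ones. For $r$ excluded alternatives with equal gaps and variances, each comparison then has variance $(1+\sqrt r)^2\sigma^2/T$. Propositions \ref{accept} and \ref{tie} show that, for large $m$ and $r=o(m)$, the Bayesian problem is governed instead by $(\ln m+\sqrt r)^2\sigma^2/T$, where $r$ counts only the excluded alternatives that are nearly tied with the best. The term $\ln m$ can be read as the cost of learning which alternatives to exclude.
\end{remark}

\begin{remark}
If the sampling variances are known, unequal and contained in $[\sigma_-^2,\sigma_+^2]$, our lower bounds hold with $\sigma_-$ and our upper bounds with $\sigma_+$, since a policy can add noise.
\end{remark}

\section{Examples}\label{sec5}

The examples below are analytical consequences of the results above.

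\textit{Example 1: Two forms of the optimal budget.} Assume the hypotheses of Theorem \ref{sharp}, including $k+sU=o(sV)$. Property (a) gives
$$T^*\sim\frac{s\,m^3\ln(k/m)}{e^2L}\,\delta^{-2/m}\quad\text{if }L\ll\frac{m^2}{\ln^2m},\qquad
T^*\sim\frac{2s}{e}\,m\ln^2m\,\ln\frac km\;\delta^{-2/m}\quad\text{if }L\gg\frac{m^2}{\ln^2m}.$$
In the first range, the lower bound comes from clusters of roughly $m+m^2/(2L)$ leaders. Extrapolating the limit $\delta\to0$ into that range would underestimate the budget by an unbounded factor.

\textit{Example 2: Choosing the subset size.} Let Assumption \ref{iid} hold with $L\le k^{1/4}$. If $m\le L/\ln k$, then $\delta^{-2/m}\ge k^2$ and $T^*\ge csk^2$. If $m\ge3L/\ln k$, then either $L<m$ or $V\le Cm^2\ell k^{2/3}\le CU$. In that case
$$T^*\asymp k+\frac{skL}{\ln k}.$$
A subset of size $\lceil3\ln(1/\delta)/\ln k\rceil$ therefore obtains the whole benefit of softening the goal. Enlarging it to half of all alternatives saves at most a further constant factor.

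\textit{Example 3: Equal allocation.} Suppose every alternative receives $T/k$ replications. Repeat the proof of Proposition \ref{tie} with $r=1$, $\gamma\equiv1$ and $\Delta^2=nk\sigma^2/T$. Then $\E_QH_1\ge-n$, $H_2\le n/2$ and $H_3=0$, so $\PICS\ge\underline\rho_{m+1}(\Delta)\Delta^me^{-3n/2}$. As $\delta\to0$, equal allocation with any selection rule therefore needs at least $c\sigma^2km(\rho/\delta)^{2/m}$ replications. By Theorem \ref{general}, this is at least $ck/(1+\ln m)^2$ times the optimal budget.

\section{Conclusion}\label{sec6}

For a common normal prior and sampling variance, we have determined the budget required by the Bayesian good enough subset problem up to universal constants, for all $m\le k/2$ and $\delta\le1/4$. For large subsets at high confidence we have also found its leading constant. Screening followed by successive acceptance attains both, without solving the Bellman equation.

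The exact constant applies to very small error probabilities, and we have not optimized the universal constants in Theorem \ref{main}. The leading constant under unequal variances, and a version of Theorem \ref{main} for $m>k/2$, are not settled here.

\begin{thebibliography}{99}
\bibitem{zhang} G. Zhang, B. Chen, Q.-S. Jia, and Y. Peng, ``Efficient sampling policy for selecting a good enough subset,'' arXiv:2111.14534, 2021.
\bibitem{ho} Y.-C. Ho, R. S. Sreenivas, and P. Vakili, ``Ordinal optimization of DEDS,'' \emph{Discrete Event Dyn. Syst.}, vol. 2, 1992.
\bibitem{chen} C.-H. Chen, J. Lin, E. Y\"ucesan, and S. E. Chick, ``Simulation budget allocation for further enhancing the efficiency of ordinal optimization,'' \emph{Discrete Event Dyn. Syst.}, vol. 10, 2000.
\bibitem{glynn} P. Glynn and S. Juneja, ``A large deviations perspective on ordinal optimization,'' in \emph{Proc. Winter Simul. Conf.}, 2004.
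\bibitem{peng} Y. Peng, E. K. P. Chong, C.-H. Chen, and M. C. Fu, ``Ranking and selection as stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{atsidakou} A. Atsidakou, S. Katariya, S. Sanghavi, and B. Kveton, ``Bayesian fixed-budget best-arm identification,'' arXiv:2211.08572, 2022.
\bibitem{komiyama} J. Komiyama, K. Ariu, M. Kato, and C. Qin, ``Rate-optimal Bayesian simple regret in best arm identification,'' \emph{Math. Oper. Res.}, vol. 49, 2024.
\bibitem{zhu} R. J. B. Zhu and Y. Qiu, ``UCB exploration for fixed-budget Bayesian best arm identification,'' \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{huang} Y. Huang, Y. Hou, and V. Y. F. Tan, ``Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition,'' arXiv:2606.29203, 2026.
\bibitem{russo} A. Russo and A. Pacchiano, ``The shape of sample complexity in Bayesian best-arm identification,'' arXiv:2612.24843, 2026.
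\bibitem{koenig} L. W. Koenig and A. M. Law, ``A procedure for selecting a subset of size $m$ containing the $l$ best of $k$ independent normal populations, with applications to simulation,'' \emph{Commun. Stat. Simul. Comput.}, vol. 14, 1985.
\bibitem{retention} H. Chen, Y. He, and C. Zhang, ``On the problem of best arm retention,'' \emph{Theor. Comput. Sci.}, 2025.
\bibitem{karnin} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{audibert} J.-Y. Audibert, S. Bubeck, and R. Munos, ``Best arm identification in multi-armed bandits,'' in \emph{Proc. COLT}, 2010.
\bibitem{bubeck} S. Bubeck, T. Wang, and N. Viswanathan, ``Multiple identifications in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{khair} M. Khair and J. Komiyama, ``Rethinking successive rejects algorithms,'' arXiv:2610.22051, 2026.
\bibitem{grossman} O. Grossman and D. Moshkovitz, ``Amplification and derandomization without slowdown,'' in \emph{Proc. FOCS}, 2016.
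\bibitem{gong} X.-Y. Gong and M. Sellke, ``Asymptotically optimal pure exploration for infinite-armed bandits,'' arXiv:2306.01995, 2023.
\bibitem{kaufmann} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\end{thebibliography}

\end{document}
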